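# The Value of Predictor Persistence in Return Prediction

Claude

*Autonomous unpublished manuscript*

Theories of complex return prediction mostly assume serially independent predictors, but the predictors used in practice are persistent. I measure the difference for all learning algorithms at once, in a continuous-time model with known return covariance and an unknown, time-invariant conditional Sharpe ratio function $f$. With exogenous predictors, persistence never lowers attainable profit: any strategy for independent predictors can be matched for every $f$ simultaneously. When exogenous predictors follow a uniformly mean-reverting diffusion, the converse holds up to $\frac{\pi^2}{4}\tau\,\mathbb E|f|^4$ in squared Sharpe ratio units, where $\tau$ is the average reciprocal of the predictors' variance rate. This bound does not depend on the sample length, the number of predictors or assets, or the complexity of $f$. When signals are bounded and stationary exogenous predictors mix quickly relative to signal strength, the Bayesian surplus from persistence is, to first order, the profit of a similarity-weighted momentum strategy. For diffusion predictors and $|f|\le S$, feedback from returns to predictors adds an error of order $\sqrt\tau S^3$.

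## I. Introduction

Kelly, Malamud, and Zhou (2024) (KMZ) show that heavily parameterized regressions can improve market timing. Their theory has independent predictor observations, while most predictors in their application are highly persistent. Nagel (2025) shows how much this matters. In a short window, similar predictor vectors are recent ones, so the KMZ regression becomes a volatility-timed momentum strategy. He also calculates that ridgeless regression learns almost nothing from a short sample of independent predictors, and argues informally that persistence makes learning harder still.

These arguments concern particular estimators. They leave open what persistent predictors make possible. Persistence could reduce a century of data to a handful of effective observations. Or a better algorithm could use the serial structure of the predictors to earn much more than a momentum strategy does. In either case, calculations with independent predictors would be a poor guide to the limits of return prediction.

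I compare the two settings without restricting the algorithm. Time is continuous, return covariances are known, and the vector of conditional Sharpe ratios is an unknown function $f$ of the predictors. Profit is measured in squared Sharpe ratio units. The benchmark is an economy with the same marginal distribution of predictors and no serial dependence. There are four findings.

First, exogenous persistence is never a handicap. For every benchmark strategy, some strategy with persistent predictors earns at least as much, whichever $f$ is true (Theorem 1). No mixing condition is needed. A persistent predictor explores little of its range, but forecasts are needed only where it goes.

Second, the surplus from persistence is, to first order, momentum profit. Suppose the predictors are exogenous and stationary, $|f|\le S$, and dependence is negligible beyond lag $L$. Up to a remainder of order $L^2S^6$, the Bayesian surplus is then what serial dependence adds to the profit of a similarity-weighted average of recent return surprises (Theorem 2). This is the type of strategy that Nagel found inside the KMZ regression. It appears here for every finitely supported prior and every sample length, with the posterior covariance of $f$ as the measure of similarity.

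Third, complexity cannot make the surplus large. With exogenous, uniformly mean-reverting diffusion predictors, every strategy can be replicated in the benchmark economy at a loss of at most $\frac{\pi^2}{4}\tau\,\mathbb E|f|^4$, for all $f$ simultaneously (Theorem 3). Here $\tau$ is the average reciprocal of the predictors' variance rate, the analogue of the scaling factor in Nagel's volatility-timed strategy. The bound has no remainder, no smoothness condition, and no dependence on dimension or sample length. It is informative when $\tau$ times the squared Sharpe ratio is small, and in that regime a momentum rule attains its order.

Fourth, the comparison extends to predictors that respond to returns, as valuation ratios do. For diffusion predictors and $|f|\le S$, feedback adds an error of order $\sqrt\tau S^3$ (Theorem 4). Under arbitrary feedback that preserves the marginal distribution of the predictors, an explicit conversion of any bounded benchmark strategy multiplies its mean squared error by at most $e/(e-1)$ (Theorem 5).

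Several strands of work are related. Kelly and Malamud (2025) respond to Nagel's critique. Fallahgoul (2025) derives learning bounds in the KMZ setting. Chen, Kelly, and Malamud (2025) bound the error of linear estimators under general dependence, and of all estimators when ridge regression is Bayes-optimal. Guo, Huang, Li, and Yu (2026) describe theory for persistent predictors and short windows as an open problem. Exact asymptotics with dependent Gaussian regressors are available for linear models [Atanasov, Zavatone-Veth, and Pehlevan (2024), Tieplova, Lahiry, and Barbier (2025), Lahiry and Tieplova (2026)]. Ziemann and Tu (2022) show that least squares attains independent-data rates after a burn-in, under a hypercontractivity condition. Dalalyan and Reiß (2007) prove that ergodic diffusions are asymptotically equivalent to Gaussian experiments. Their notion of equivalence is stronger than mine, but it requires a fixed dimension and smoothness that grows with it.

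The convexity behind Theorem 1 is a known property of Gaussian channels [Payaró and Palomar (2009), Reeves, Pfister, and Dytso (2018)]. Opper and Vivarelli (1999) use it for Gaussian priors and independent designs. The passage from priors to individual strategies follows Blackwell (1953) and Le Cam (1964), and the interpolations are in the spirit of Guerra and Toninelli (2002). The main contribution is the control of the surplus in Theorems 2 to 4, uniformly over priors and sample lengths. To my knowledge it is new.

## II. Market Timing with an Unknown Expected Return Function

### II.A. Preliminaries: Returns, Strategies, and Profits

There are $N$ assets and $K$ predictors $x_t$. Cumulative excess returns, normalized to have identity covariance, follow
$$
dr_t=f(x_t)\,dt+dW_t,\qquad 0\le t\le T, \tag{1}
$$
where $W$ is a standard Brownian motion. Market timing is the case $N=1$. I write $\mathbb P_f$ and $\mathbb E_f$ for the law of the data and its expectation, and $|\cdot|$ for the Euclidean or Frobenius norm.

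The predictors are *exogenous* if they are independent of $W$ and their law does not depend on $f$. In that case $\mu$ denotes their time-averaged marginal law, so that $\mu(g)=\frac1T\mathbb E\int_0^Tg(x_t)\,dt$, and $f\in L^2(\mu)$.

A *strategy* is a position $w_t$ that is progressively measurable in the observed data, with $\mathbb E_0\int_0^T|w_t|^2dt<\infty$. It can come from any algorithm, trained in rolling or expanding windows. Its *profit* and *mean squared error* are
$$
U(w,f)=\frac1T\mathbb E_f\!\int_0^T\!\big(2w_t'f(x_t)-|w_t|^2\big)dt,\qquad
R(w,f)=\frac1T\mathbb E_f\!\int_0^T\!|w_t-f(x_t)|^2dt. \tag{2}
$$
Profit is twice the expected growth rate of log wealth. With exogenous predictors, $U=\mu(|f|^2)-R$.

For a prior $p$ over $f$, let
$$
V(p)=\sup_w\int U(w,f)\,p(df).
$$
Optimizing the scale of $w$ turns profit into squared mean return divided by variance. Thus $V(p)$ is the highest squared Sharpe ratio attainable while learning. A *finite prior* is one with finite support. No constant below depends on the size of the support.

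### II.B. The Benchmark: Serially Independent Predictors

Suppose the predictors are redrawn from $\mu$ at ever higher frequency. In the limit, the managed portfolio with weights $g(x)$ has cumulative return
$$
Y_t(g)=t\,\mu(g'f)+\mathcal W_t(g),\qquad g\in L^2(\mu), \tag{3}
$$
where the $\mathcal W(g)$ are Brownian motions with covariance rates $\mu(g'h)$. This Gaussian white noise model is the *benchmark*.

A benchmark strategy $a_t\in L^2(\mu)$ is a function estimated from $Y$ up to time $t$. Define $U^\circ$, $R^\circ$, and $V^\circ$ as above, with the integrands in (2) replaced by $\mu(2a_t'f-|a_t|^2)$ and $\mu(|a_t-f|^2)$.

The benchmark is close to the discrete-time models of KMZ and Nagel. Divide $[0,T]$ into periods of length $\Delta$. Let $V_\Delta$ be the value when returns are observed and positions are set once per period. Write $m_4=\int\mu(|f|^4)\,p(df)$.

**Proposition 1.** *Let $p$ be a finite prior. If the predictors are exogenous and constant within periods, then $0\le V-V_\Delta\le\Delta m_4/2$. If they are also IID across periods, then $|V_\Delta-V^\circ|\le\Delta m_4/2$.*

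The first statement makes precise Nagel's remark that measuring returns more often than the predictors change is of little use.

## III. Properties of Attainable Profits with Exogenous Persistent Predictors

### III.A. Persistence Never Lowers Attainable Profit

**Theorem 1.** *Let the predictors be any exogenous process. For every benchmark strategy $a$ there is a strategy $w$ such that*
$$
U(w,f)\ge U^\circ(a,f)\qquad\text{for all } f\in L^2(\mu).
$$

The strategy $w$ may depend on the law of the predictors, but not on $f$. The inequality also covers functions for which $a$ is misspecified. Integrating it gives $V(p)\ge V^\circ(p)$.

The reason is that Bayesian profit depends on a predictor path only through the time spent at each location, and is convex in this allocation of time. The benchmark fixes the allocation at its mean, $T\mu$. Serial dependence makes it random. Persistence may well make $f$ harder to estimate globally, but it does not make returns harder to forecast on average over the sample.

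### III.B. To First Order, the Surplus Is a Momentum Profit

Consider a forecaster whose belief about $f$ has mean $m(y)$ and covariance kernel $C(y,z)=\operatorname{cov}(f(y),f(z))$, with $|f|\le S$. To the position $m(x_t)$ she adds
$$
o_t=\int_{t-L}^tC(x_t,x_s)\,\big(dr_s-m(x_s)\,ds\big). \tag{4}
$$
This is a momentum strategy that weights recent return surprises by predictor similarity.

Let $f$ be drawn from her belief and let $x$ be stationary. Then $\mathbb E[o_t'(f-m)(x_t)]$ and the noise part of $\mathbb E|o_t|^2$ both equal
$$
\int_0^L\mathbb E|C(x_0,x_h)|^2dh. \tag{5}
$$
By Cauchy–Schwarz, the signal part of $\mathbb E|o_t|^2$ is at most $LS^2$ times (5). So the overlay earns (5), up to a factor between $1-LS^2$ and $1$.

The next result says that profits of this form account for the whole surplus to first order. Let $C_t$ be the posterior covariance kernel given actual data on $[0,t]$ and a benchmark sample of length $T-t$ with independent noise. It describes what a total of $T$ years of data leaves unlearned. Define
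$$
\rho_t(h)=\mathbb E|C_t(\tilde x_0,\tilde x_h)|^2,\qquad \bar\rho_t=\mathbb E|C_t(y,z)|^2,
$$
where $\tilde x$ is an independent copy of the predictor process, and $y,z$ are independent draws from $\mu$. Let $\beta(L)$ be the total variation distance between the joint law of $(x_s)_{s\le0}$ and $(x_s)_{s\ge L}$ and the product of their laws.

**Theorem 2.** *Let the predictors be exogenous and stationary, and let $p$ be a finite prior on functions with $|f|\le S$. For all $T,L>0$,*
$$
\left|V(p)-V^\circ(p)-\frac1T\int_0^T\!\!\int_0^{t\wedge L}\big(\rho_t(h)-\bar\rho_t\big)\,dh\,dt\right|
\le30L^2S^6+(1+2LS^2)\,S^2\beta(L). \tag{6}
$$

The inner integral is the momentum profit (5), net of its value without serial dependence. Suppose $\beta$ decays exponentially on a time scale $\tau$ and $\tau S^2$ is small. A suitable $L$ then makes the remainder of order $\tau^2S^6$, up to logarithms, while the momentum term can be of order $\tau S^4$. The expansion does not require $TS^2$ to be small, so it also covers samples long enough for substantial learning.

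### III.C. The Surplus Is Bounded Regardless of Complexity

Total variation mixing slows down as predictors are added, so the remainder in (6) depends implicitly on $K$. It also requires bounded signals. For diffusion predictors both restrictions can be removed. Let
$$
dx_t=v_t\,\psi(x_t)\,dt+\sqrt{2v_t}\,\Big(\Gamma\,dr_t+(I-\Gamma\Gamma')^{1/2}dB_t\Big), \tag{7}
$$
where $B$ is a Brownian motion independent of $W$. The assumptions are as follows.

- The drift $\psi$ is smooth, has bounded derivatives, and is uniformly mean-reverting: $(\psi(y)-\psi(z))'(y-z)\le-|y-z|^2$.
- The initial value $x_0$ is drawn, independently of $(W,B)$, from the invariant law $\mu$ of $dy=\psi(y)\,dt+\sqrt2\,dB$.
- The variance rate $v_t$ is positive, continuous, observed, and independent of $(x_0,W,B)$.
- The $K\times N$ feedback matrix $\Gamma$ has operator norm $\|\Gamma\|\le1$.

Define the persistence time
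$$
\tau=\mathbb E\,\frac1T\int_0^T\frac{dt}{v_t}, \tag{8}
$$
and assume it is finite. With $\psi(y)=-y$, constant $v$, and $\Gamma=0$, each predictor has autocorrelation $e^{-h/\tau}$. Nonlinear transformations of the predictors are absorbed in $f$.

**Theorem 3.** *Let the predictors follow (7) with $\Gamma=0$. For every strategy $w$ there is a benchmark strategy $a$ such that*
$$
U^\circ(a,f)\ge U(w,f)-\frac{\pi^2}{4}\,\tau\,\mu(|f|^4)\qquad\text{for all } f\in L^4(\mu). \tag{9}
$$
*More generally, for each $\lambda\in(0,1]$ there is a benchmark strategy with $R^\circ(a,f)\le R(w,f)/\lambda+\lambda\frac{\pi^2}{4}\tau\mu(|f|^4)$ for all such $f$.*

This is not a law of large numbers. With many predictors, a sample path covers a negligible part of the predictor space, and sample moments are far from population moments for many functions. The proof instead tracks the *expected* allocation of time over the rest of the sample. Each predictor shock revises this allocation. Mean reversion and noise limit how much a shock can reveal about any function of future predictors, even a function chosen after seeing the data. That limit does not depend on $K$.

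### III.D. Implications for Rolling Windows

Let $G(T)=\mathbb E\big|\mathbb E[f(x_T)\mid\text{data on }[0,T]]\big|^2$ under the prior $p$. With stationary predictors, this is the highest squared Sharpe ratio of any algorithm trained in rolling windows of length $T$. Let $G^\circ(T)$ be its benchmark counterpart. Let $R(p)$ and $R^\circ(p)$ be the smallest prior-averaged mean squared errors.

**Corollary 1.** *Let the predictors follow (7) with $\Gamma=0$ and stationary $v$. Let $p$ be any prior with $0<m_4<\infty$, and set $\kappa=\frac{\pi^2}{4}\tau m_4$. Then*
$$
V^\circ\le V\le V^\circ+\kappa,\qquad\quad \frac1T\int_0^TG^\circ(t)\,dt\le G(T)\le G^\circ(2T)+2\kappa. \tag{10}
$$
*If $R^\circ(p)\le2\kappa$, then also $R(p)\ge R^\circ(p)^2/(4\kappa)$.*

Any benchmark learning curve can be inserted in (10), whether the prior describes dense, sparse, or neural network models.

To see that the order of $\kappa$ is right, add persistence to Nagel's linear model. Take $N=1$, $\psi(y)=-y$, $v=1/\tau$, and $f(x)=b'x$ with $b\sim\mathrm N(0,S^2I/K)$. Gaussian updating gives $G^\circ(T)=TS^4/(K+TS^2)$, which vanishes as $K\to\infty$. Now consider the momentum rule
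$$
w_t=\frac{S^2}{1+2\tau S^2}\int_0^te^{-(t-s)/\tau}dr_s,
$$
which ignores the predictors. The autocovariance $S^2e^{-|t-s|/\tau}$ of $f(x_t)$ has operator norm at most $2\tau S^2$. The calculation that gave (5) therefore shows, for every $K$,
$$
V\ge\frac{\tau S^4}{2}\cdot\frac{1-\tau/(2T)}{1+2\tau S^2}.
$$
Since $m_4=3S^4(1+2/K)$, the constant $\pi^2/4$ in (9) cannot be replaced by a number below $1/6$.

For magnitudes, suppose $|f|=0.5$ at an annual rate. With $\tau$ equal to one month, $\kappa$ is about 5% of the squared Sharpe ratio of an investor who knows $f$. With $\tau$ of several years, the upper bounds in (10) are uninformative. The lower bounds and the last statement of the corollary remain informative in that case.

## IV. Feedback from Returns to Predictors

Valuation ratios and moving averages of past returns respond to realized returns, which is the source of the bias in Stambaugh (1999). In (7) this corresponds to $\Gamma\ne0$. The law of the predictors then depends on $f$, and Theorem 1 does not apply. The benchmark continues to use the invariant law $\mu$ defined in Section III.C.

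**Theorem 4.** *Let the predictors follow (7). For bounded $f$, write $S_f=\sup|f|$ and $\delta(f)=\sqrt2\,\pi\|\Gamma\|\sqrt\tau\,S_f^3$.*

*(i) For every benchmark strategy $a$ there is a strategy $w$ with $U(w,f)\ge U^\circ(a,f)-\delta(f)$ for all bounded $f$.*

*(ii) For every strategy $w$ there is a benchmark strategy $a$ with $U^\circ(a,f)\ge U(w,f)-\frac{\pi^2}{4}\tau S_f^4-\delta(f)$ for all bounded $f$.*

Relative to $S_f^2$, both errors vanish as $\tau S_f^2\to0$, uniformly in $K$, $N$, and $T$.

Theorems 1, 3, and 4 are existence results, and the strategies in them may use the predictor dynamics. The last result is constructive and uses only $\mu$. Call a benchmark strategy *bounded* if $|a_t(y)|$ is bounded by a constant.

**Theorem 5.** *Let $a$ be a bounded benchmark strategy and let $c\ge1$. There is an explicit strategy $w$, depending only on $a$, $\mu$, and $c$, with the following property. Suppose (1) holds with $f\in L^2(\mu)$ and any nonanticipating predictor process whose time-averaged law under $\mathbb P_f$ is at most $c\mu$. Then*
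$$
R(w,f)\le\frac{R^\circ(a,f)}{1-e^{-1/c}}.
$$

For $c=1$ the factor is $e/(e-1)\approx1.58$. The strategy runs $a$ on self-generated artificial data, uses the resulting distribution of estimates as a prior, and updates that prior with actual returns. The proof uses the standard redundancy bound for Bayesian mixtures, as in Yang and Barron (1999). The constant is the one in the correlation gap of Agrawal, Ding, Saberi, and Ye (2010). I do not know whether it is the best possible here.

## V. Conclusion

Nagel (2025) traces the success of one complex regression to volatility-timed momentum. In a continuous-time model with a time-invariant expected return function, a version of his diagnosis applies to the best possible algorithm. Exogenous persistence takes nothing away from what independent data allow. With uniformly mean-reverting diffusion predictors, it adds at most a constant times the fourth moment of the signal times the average reciprocal of the predictors' variance rate. With bounded signals and fast mixing, the addition is to first order the profit of a momentum strategy applied to the part of expected returns that has not been learned.

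Two questions remain open. The best constant in (9) is known only to lie between $1/6$ and $\pi^2/4$. And when $\tau S^2$ is large, as it may be for valuation ratios, the results bound the surplus but do not give a formula for it.

## Appendix

### A. Proofs

Write $\ell_t(f)=\int_0^tf(x_s)'dr_s-\frac12\int_0^t|f(x_s)|^2ds$. In the settings of Theorems 1 to 4, Girsanov's theorem gives $d\mathbb P_f=e^{\ell_T(f)}d\mathbb P_0$. In the benchmark the log likelihood ratio is $Y_t(f)-\frac t2\mu(|f|^2)$.

For a finite prior with weights $p_j$ on $f_1,\dots,f_n$, define
$$
\ell_t=(\ell_t(f_j))_j,\qquad Z_t=\sum_jp_je^{\ell_t(f_j)},\qquad F(y)=\big(f_i(y)'f_j(y)\big)_{ij},\qquad Q_t=\int_0^tF(x_s)\,ds.
$$
The matrices $F(y)$ and $Q_t$ are positive semidefinite. The first lemma is a form of the identity in Duncan (1970).

**Lemma 1.** *For a finite prior, $V(p)=\frac2T\mathbb E_0[Z_T\log Z_T]$, and the supremum defining $V(p)$ can be restricted to strategies of bounded norm. The same holds in the benchmark.*

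*Proof.* The mixture law of the data is $Z_T\,d\mathbb P_0$. Under it, profit is maximized pointwise by the posterior mean $\hat w_t$ of $f(x_t)$, which earns $\frac1T\mathbb E\int|\hat w_t|^2dt$. Truncations of $\hat w$ approach this value. Since $dZ_t=Z_t\hat w_t'dr_t$,
$$
\log Z_T=\int_0^T\hat w_t'(dr_t-\hat w_t\,dt)+\frac12\int_0^T|\hat w_t|^2dt.
$$
Under the mixture law, $r_t-\int_0^t\hat w_s\,ds$ is a Brownian motion, so the first integral has mean zero. The benchmark argument is identical. □

**Lemma 2.** *Let $\mathcal F$ be $L^2(\mu)$ or $L^4(\mu)$ with exogenous predictors, or the set of bounded functions under (7). Let $g:\mathcal F\to[-\infty,\infty)$ satisfy $g(0)>-\infty$ and $\sum_jp_jg(f_j)\le V(p)$ for every finite prior on $\mathcal F$. Then one strategy $w$ has $U(w,f)\ge g(f)$ for all $f\in\mathcal F$. The same holds in the benchmark.*

*Proof.* Strategies form a Hilbert space with squared norm $\mathbb E_0\int|w_t|^2dt$. For $\varepsilon>0$ and $g(f)>-\infty$, let
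$$
D(f,\varepsilon)=\{w:U(w,f)\ge g(f)-\varepsilon\}.
$$
Since $U(\cdot,f)$ is a finite constant minus $R(\cdot,f)$, this set is convex. It is closed by Fatou's lemma, because $\mathbb P_f\ll\mathbb P_0$. Hence it is weakly closed. The set $D(0,1)$ is also bounded, hence weakly compact. It thus suffices to show that finite intersections are nonempty.

Suppose $\bigcap_{j\le n}D(f_j,\varepsilon)$ is empty. The vectors in $\mathbb R^n$ that are dominated by $(U(w,f_j))_j$ for some bounded $w$ form a convex set. This set misses the orthant $\{z:z_j>g(f_j)-\varepsilon\text{ for all }j\}$. A separating hyperplane gives a probability vector $p$ with
$$
\sum_jp_jU(w,f_j)\le\sum_jp_jg(f_j)-\varepsilon
$$
for all bounded $w$. By Lemma 1, this contradicts the hypothesis. □

For $\ell\in\mathbb R^n$ and positive semidefinite $Q$, let $\zeta\sim\mathrm N(0,Q)$ and define
$$
u_j=p_je^{\ell_j+\zeta_j-Q_{jj}/2},\qquad Z=\sum_ju_j,\qquad q=u/Z,\qquad \Phi(\ell,Q)=\mathbb E_\zeta[Z\log Z].
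$$
Write $\Phi(Q)=\Phi(0,Q)$. Let $D$ denote differentiation in $Q$, and let $e_j$ be the $j$th unit vector. Note that
$$
\mathbb E_\zeta[Zq_j]=p_je^{\ell_j}\qquad\text{for every }Q. \tag{A.1}
$$

**Lemma 3.** *The function $\Phi$ is smooth for positive definite $Q$. For symmetric $H$,*
$$
D\Phi[H]=\tfrac12\sum_{i,j}H_{ij}\,\partial_{\ell_i}\partial_{\ell_j}\Phi-\tfrac12\sum_jH_{jj}\,\partial_{\ell_j}\Phi=\tfrac12\mathbb E_\zeta[Z\,q'Hq], \tag{A.2}
$$
$$
\partial_{\ell_j}D\Phi[H]=\tfrac12\mathbb E_\zeta\big[Zq_j\,(2e_j-q)'Hq\big], \tag{A.3}
$$
$$
D^2\Phi[H,H]=\tfrac12\mathbb E_\zeta\Big[Z\sum_{i,j}q_iq_j\big((e_i-q)'H(e_j-q)\big)^2\Big]. \tag{A.4}
$$
*These expressions and $\Phi$ extend continuously to singular $Q$. In particular, $\Phi$ is convex in $Q$. Also, $0\le\Phi(Q)\le\frac12\sum_jp_jQ_{jj}$.*

*Proof.* Differentiate the Gaussian expectation in its covariance and its mean. Then $D[H]$ acts on the integrand as the differential operator in (A.2). In the variables $u$, this operator is
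$$
\mathcal A_H=\tfrac12\sum_{i,j}H_{ij}u_iu_j\,\partial_{u_i}\partial_{u_j}.
$$
All integrands grow at most exponentially in $\ell+\zeta$, which justifies the differentiation and gives continuity.

We have $\mathcal A_H(Z\log Z)=\chi/2$ with $\chi=u'Hu/Z$. Direct calculation gives
$$
\partial_{u_j}\chi=(2e_j-q)'Hq,\qquad \partial_{u_i}\partial_{u_j}\chi=\frac2ZH^c_{ij},\qquad H^c_{ij}=(e_i-q)'H(e_j-q).
$$
This proves (A.2) and (A.3), and shows that $\mathcal A_H(\chi/2)=\frac12Z\sum q_iq_jH_{ij}H^c_{ij}$. The rows and columns of $H^c$ have $q$-mean zero, so $H_{ij}$ can be replaced by $H^c_{ij}$. That gives (A.4). The last bounds follow from convexity of $z\log z$. □

The next lemma is the reverse Poincaré inequality of diffusion theory; see Bakry, Gentil, and Ledoux (2014). Let $\mathcal P_h$ be the transition operator of $dy=\psi(y)\,dt+\sqrt2\,dB$. Put $\alpha(h)=(e^{2h}-1)^{-1/2}$, so that $\int_0^\infty\alpha(h)\,dh=\pi/2$.

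**Lemma 4.** *For smooth, compactly supported $g$, we have $|\nabla\mathcal P_hg|^2\le\alpha(h)^2\big(\mathcal P_hg^2-(\mathcal P_hg)^2\big)$ at every point.*

*Proof.* Two solutions driven by the same noise contract at rate $e^{-s}$. Hence $|\nabla\mathcal P_hg|^2\le e^{-2s}\mathcal P_s|\nabla\mathcal P_{h-s}g|^2$. Differentiating $\mathcal P_s(\mathcal P_{h-s}g)^2$ in $s$ gives
$$
\mathcal P_hg^2-(\mathcal P_hg)^2=2\int_0^h\mathcal P_s|\nabla\mathcal P_{h-s}g|^2ds\ge(e^{2h}-1)|\nabla\mathcal P_hg|^2. \qquad\square
$$

#### A.1. Proof of Theorem 1

Under $\mathbb P_0$, and conditional on an exogenous predictor path, the vector $(\int_0^Tf_j(x_t)'dr_t)_j$ is $\mathrm N(0,Q_T)$. In the benchmark, $(Y_T(f_j))_j$ is $\mathrm N(0,T\mu(F))$. By Lemma 1,
$$
V(p)=\frac2T\,\mathbb E\,\Phi(Q_T),\qquad V^\circ(p)=\frac2T\,\Phi(T\mu(F)). \tag{A.5}
$$
Since $\mathbb EQ_T=T\mu(F)$, Jensen's inequality gives $V(p)\ge V^\circ(p)$. Apply Lemma 2 with $g(f)=U^\circ(a,f)$. □

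#### A.2. Proof of Proposition 1

Let $\hat f=\sum_jq_jf_j$ and $g_{ij}=(f_i-\hat f)'(f_j-\hat f)$. Then $(e_i-q)'F(y)(e_j-q)=g_{ij}(y)$, and pointwise
$$
\sum_{i,j}q_iq_jg_{ij}^2\le\Big(\sum_jq_j|f_j-\hat f|^2\Big)^2\le\sum_jq_j|f_j|^4. \tag{A.6}
$$
Taylor's theorem, with (A.4), (A.6), and (A.1), gives
$$
0\le\Phi(Q+\Delta F(y))-\Phi(Q)-\Delta\,D\Phi(Q)[F(y)]\le\frac{\Delta^2}{4}\sum_jp_j|f_j(y)|^4. \tag{A.7}
$$

At the start of a period, the likelihood depends on returns only through past period returns. By (A.2), $2D\Phi(Q_t)[F(x_t)]$ is the expected squared posterior mean of $f(x_t)$ given the predictor path. Its expectation is the best profit rate from a position held over that period. Summing (A.7) over the $T/\Delta$ periods and using (A.5) gives $0\le V-V_\Delta\le\Delta m_4/2$.

If $y\sim\mu$ is independent of $Q$, then (A.7) and convexity give
$$
\mathbb E\,\Phi(Q+\Delta F(y))\le\mathbb E\,\Phi(Q+\Delta\mu(F))+\Delta^2m_4/4.
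$$
With IID predictors, replace the periods one at a time. Together with A.1, this gives $0\le V-V^\circ\le\Delta m_4/2$. Both $V_\Delta$ and $V^\circ$ therefore lie in $[V-\Delta m_4/2,\,V]$. □

#### A.3. Proof of Theorem 2

For fixed $t$ and $s\le t$, let $m_{t,s}$ and $C_{t,s}$ be the posterior mean and covariance kernel given the benchmark sample of length $T-t$ and actual data on $[0,s]$. For $s\le0$ they use the benchmark sample alone. Thus $C_{t,t}=C_t$.

Differentiate $\Phi(Q_t+(T-t)\mu(F))$ in $t$ along each predictor path. By (A.2) and (A.5),
$$
V-V^\circ=\frac1T\int_0^T\Big(\mathbb E|m_{t,t}(x_t)|^2-\mathbb E|m_{t,t}(\xi)|^2\Big)dt, \tag{A.8}
$$
where $\xi\sim\mu$ is independent of everything else. Expectations in this subsection are under the mixture law.

Fix $t$ and drop it from the subscripts. Condition on the whole predictor path. Write $\bar f_j=f_j-m_s$. By Itô's formula, the posterior weights satisfy $dq_j=q_j\bar f_j(x_s)'d\widetilde W_s$, where $d\widetilde W_s=dr_s-m_s(x_s)\,ds$ defines a Brownian motion. Hence
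$$
dm_s(y)=C_s(y,x_s)\,d\widetilde W_s, \tag{A.9}
$$
$$
dC_s(y,z)=\sum_jq_j\bar f_j(y)\bar f_j(z)'\,\big(\bar f_j(x_s)'d\widetilde W_s\big)-C_s(y,x_s)C_s(x_s,z)\,ds.
$$

We have $|\bar f_j|\le2S$ and $\sum_jq_j|\bar f_j|^2\le S^2$. So $|C_s|\le S^2$, the drift of $C_s$ has norm at most $S^4$, and its quadratic variation rate is at most $4S^6$. Therefore
$$
c_s(y,z)=\mathbb E\big[|C_s(y,z)|^2\,\big|\,x\big]
$$
lies in $[0,S^4]$ and is Lipschitz in $s$ with constant $6S^6$. It depends on the predictor path only up to time $s$.

By (A.9), for $y=x_t$ or $y=\xi$,
$$
\mathbb E|m_t(y)|^2=\mathbb E|m_{t-L}(y)|^2+\int_0^{t\wedge L}\mathbb E\,c_{t-h}(y,x_{t-h})\,dh.
$$
The first term is the expectation of a function with values in $[0,S^2]$ that depends on $y$ and the path up to $t-L$. Its values for the two choices of $y$ differ by at most $S^2\beta(L)$.

In the integrand, make three replacements.

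1. Replace $c_{t-h}$ by $c_{t-h-L}$, at a cost of $6LS^6$.
2. Replace the arguments taken from $(x_{t-h},x_t)$ by those from an independent copy, at a cost of $S^4\beta(L)$.
3. Replace $c_{t-h-L}$ by $c_t$, at a cost of $6(L+h)S^6$.

The result is $\rho_t(h)$ for $y=x_t$ and $\bar\rho_t$ for $y=\xi$. Integrated over $h\le L$, the error for each choice is at most $15L^2S^6+LS^4\beta(L)$. Substituting in (A.8) gives (6). □

#### A.4. Proofs of Theorems 3 and 4

Fix a finite prior and write $S_j=\sup|f_j|$. The main step is to show that
$$
-\sum_jp_j\delta(f_j)\le V(p)-V^\circ(p)\le\frac{\pi^2}{4}\tau\sum_jp_j\sigma_j+\sum_jp_j\delta(f_j). \tag{A.10}
$$
Here $\sigma_j=\mu(|f_j|^4)$ and $\delta=0$ if $\Gamma=0$, and $\sigma_j=S_j^4$ otherwise.

*Step 1: Reductions.* It suffices to treat smooth, compactly supported $f_j$. If $\Gamma=0$, approximate in $L^4(\mu)$ and use (A.5), since $\Phi$ is continuous and grows at most linearly. If $\Gamma\ne0$, approximate in $L^2(\mu)$ while keeping $|f_j|\le S_j$. Under $\mathbb P_0$ each $x_t$ has law $\mu$, so $\ell_T$ converges in probability. The second moments of $Z_T$ stay bounded, so $\mathbb E_0[Z_T\log Z_T]$ converges.

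Work under $\mathbb P_0$ and condition on the path of $v$. Then $\widetilde B=\Gamma r+(I-\Gamma\Gamma')^{1/2}B$ is a standard Brownian motion, and $x$ is a time change of the stationary diffusion. Extend $x$ to negative times with $v_t=1$, and set $\ell_t=0$ there. Put
$$
\theta_{t,s}=\int_t^sv_{t'}\,dt',\qquad M(t,y)=\int_{t\vee0}^T\mathcal P_{\theta_{t,s}}F(y)\,ds,\qquad k_t=\int_{t\vee0}^T\alpha(\theta_{t,s})\,ds.
$$
The matrix $M(t,x_t)$ is the expected remaining contribution to $Q_T$. It is positive semidefinite and bounded. It equals $0$ at $t=T$ and tends in probability to $T\mu(F)$ as $t\to-\infty$. By the backward equation,
$$
dM(t,x_t)=-\mathbf 1_{t>0}F(x_t)\,dt+\sqrt{2v_t}\sum_{k=1}^K\partial_kM\,d\widetilde B^k_t.
$$

*Step 2: An identity for the surplus.* For $\varepsilon>0$, apply Itô's formula to $\Phi(\ell_t,\varepsilon I+M(t,x_t))$. For $t>0$, the vector $\ell_t$ has drift $-\frac12\operatorname{diag}F(x_t)$ and covariance rate $F(x_t)$. By (A.2), these contribute $D\Phi[F(x_t)]$, which cancels the contribution of the drift of $M$. The remaining drift is $A_t+J_t$, where
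$$
A_t=v_t\sum_kD^2\Phi[\partial_kM,\partial_kM]\ge0,\qquad
J_t=\mathbf 1_{t>0}\sqrt{2v_t}\sum_{j,k}\big(\Gamma f_j(x_t)\big)_k\,\partial_{\ell_j}D\Phi[\partial_kM].
$$
The stochastic integrals have mean zero on finite intervals, because the coefficients are bounded and $\ell_t$ has all exponential moments. Letting the starting time tend to $-\infty$ gives
$$
\mathbb E_0\Phi(\ell_T,\varepsilon I)-\Phi(\varepsilon I+T\mu(F))=\int_{-\infty}^T\mathbb E_0[A_t+J_t]\,dt. \tag{A.11}
$$

*Step 3: The time integral.* In the clock $\theta_{0,t}$, the function $k_t$ is the convolution of the reflected $\alpha$ with the function equal to $1/v$ during the sample and zero outside it. Young's inequality gives
$$
\int_{-\infty}^Tv_tk_t^2\,dt\le\Big(\frac\pi2\Big)^2\int_0^T\frac{dt}{v_t}. \tag{A.12}
$$

*Step 4: The bound on $A_t$.* By (A.4),
$$
A_t=\frac{v_t}2\,\mathbb E_\zeta\Big[Z\sum_{i,j}q_iq_j\Big|\int_{t\vee0}^T\nabla\mathcal P_{\theta_{t,s}}g_{ij}(x_t)\,ds\Big|^2\Big].
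$$
The functions $g_{ij}$ depend on the data through $q$, which is held fixed inside the gradient. This dependence does no harm, because Lemma 4 holds for every function at every point. Lemma 4 and Cauchy–Schwarz bound the squared norm by
$$
k_t\int_{t\vee0}^T\alpha(\theta_{t,s})\,\mathcal P_{\theta_{t,s}}g_{ij}^2(x_t)\,ds.
$$
Now use (A.6) and then (A.1):
$$
A_t\le\frac{v_tk_t}2\int_{t\vee0}^T\alpha(\theta_{t,s})\sum_jp_je^{\ell_t(f_j)}\,\mathcal P_{\theta_{t,s}}|f_j|^4(x_t)\,ds.
$$
If $\Gamma=0$, then $e^{\ell_t(f_j)}$ has mean one conditional on $x$, and $x_t\sim\mu$. In general, it has mean one and $|f_j|^4\le S_j^4$. In both cases
$$
\mathbb E_0A_t\le\tfrac12v_tk_t^2\sum_jp_j\sigma_j. \tag{A.13}
$$

*Step 5: The bound on $J_t$.* Let $h_j=(2f_j-\hat f)'\hat f$ and $\bar S=\sum_jq_jS_j$. By (A.3), for $t>0$,
$$
J_t=\sqrt{\frac{v_t}2}\;\mathbb E_\zeta\Big[Z\sum_jq_j\big(\Gamma f_j(x_t)\big)'\int_t^T\nabla\mathcal P_{\theta_{t,s}}h_j(x_t)\,ds\Big].
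$$
The function $h_j$ takes values in $[-2S_j\bar S-\bar S^2,\;S_j^2]$. Its standard deviation under any law is therefore at most $(S_j+\bar S)^2/2$. Hölder's inequality gives $\sum_jq_jS_j(S_j+\bar S)^2\le4\sum_jq_jS_j^3$. By Lemma 4 and (A.1),
$$
\mathbb E_0|J_t|\le\sqrt{2v_t}\,k_t\,\|\Gamma\|\sum_jp_jS_j^3. \tag{A.14}
$$
By Cauchy–Schwarz and (A.12),
$$
\int_0^T\sqrt{2v_t}\,k_t\,dt\le\frac\pi2\Big(2T\int_0^T\frac{dt}{v_t}\Big)^{1/2}.
$$

Insert these bounds in (A.11) and let $\varepsilon\to0$. Then average over $v$, using Jensen's inequality for the square root, and multiply by $2/T$. By Lemma 1 and (A.5), the result is (A.10).

*Step 6: From priors to strategies.* Theorem 4(i) follows from the left inequality in (A.10) and Lemma 2 with $g(f)=U^\circ(a,f)-\delta(f)$. Theorem 4(ii) and (9) follow from the right inequality and the benchmark version of Lemma 2, with $g$ equal to the claimed lower bound.

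For the last statement of Theorem 3, let $\mathcal I(Q)=\frac12\sum_jp_jQ_{jj}-\Phi(Q)$. By (A.5),
$$
R(p)=\frac2T\mathbb E\,\mathcal I(Q_T),\qquad R^\circ(p)=\frac2T\mathcal I(T\mu(F)).
$$
The function $\mathcal I$ is concave and nonnegative on the cone, and $\mathcal I(0)=0$. Hence $\lambda\mathcal I(Q)\le\mathcal I(\lambda Q)\le\mathcal I(Q)$. Applying (A.10) to the functions $\sqrt\lambda f_j$ gives
$$
R(p)\ge\lambda R^\circ(p)-\lambda^2\frac{\pi^2}{4}\tau m_4.
$$
Now apply the benchmark version of Lemma 2 with $g(f)=\mu(|f|^2)-R(w,f)/\lambda-\lambda\frac{\pi^2}{4}\tau\mu(|f|^4)$. □

#### A.5. Proof of Corollary 1

Mean squared errors are lower semicontinuous in $f$ by Fatou's lemma, and hence measurable. Integrating Theorems 1 and 3 against $p$ gives $V^\circ\le V\le V^\circ+\kappa$ at every horizon. It also gives $R(p)\ge\lambda R^\circ(p)-\lambda^2\kappa$. If $R^\circ(p)>0$, the choice $\lambda=R^\circ(p)/(2\kappa)$ proves the last claim, which is trivial otherwise.

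The posterior mean is optimal, so $TV=\int_0^TG$ and $TV^\circ=\int_0^TG^\circ$. Both $G$ and $G^\circ$ are nondecreasing, because the data are stationary and old observations can be discarded. Therefore $G(T)\ge V\ge V^\circ$, and
$$
TG(T)\le\int_0^{2T}G-\int_0^TG\le\int_T^{2T}G^\circ+2T\kappa\le TG^\circ(2T)+2T\kappa. \qquad\square
$$

#### A.6. Proof of Theorem 5

Let $\mathbb Q$ be the law of benchmark data generated with drift $a_t$. Its density with respect to the benchmark law for $f=0$ is
$$
\exp\Big(\int_0^T\langle a_t,dY_t\rangle-\frac12\int_0^T\mu(|a_t|^2)\,dt\Big).
$$
Put $\Lambda(s)=\int_0^s\mathbb E_f\,\mu(|a_t-f|^2)\,dt$, so that $\Lambda(T)=TR^\circ(a,f)$. The relative entropy of the benchmark data on $[0,s]$ under $f$, with respect to $\mathbb Q$, is $\Lambda(s)/2$.

Let $\Pi_s$ be the law of the function $a_s$ under $\mathbb Q$, and let $\Pi_{s,f}$ be its law under $f$. By the data processing inequality, $\mathrm{KL}(\Pi_{s,f}\,\|\,\Pi_s)\le\Lambda(s)/2$.

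On the actual data, use the Bayes rule for the prior $\Pi_s$:
$$
Z^s_t=\int e^{\ell_t(g)}\,\Pi_s(dg),\qquad w^s_t=\frac1{Z^s_t}\int g(x_t)\,e^{\ell_t(g)}\,\Pi_s(dg).
$$
Here $g(y)$ is a bounded, jointly measurable version. The choice of version is immaterial, because the time-averaged law of $x$ is dominated by $c\mu$. The stochastic Fubini theorem gives $dZ^s_t=Z^s_t(w^s_t)'dr_t$, and so
$$
\mathbb E_f[\ell_T(f)-\log Z^s_T]=\frac T2R(w^s,f).
$$

By Jensen's inequality,
$$
\log Z^s_T\ge\int\ell_T(g)\,\Pi_{s,f}(dg)-\frac{\Lambda(s)}2.
$$
For each fixed $g$,
$$
\mathbb E_f[\ell_T(f)-\ell_T(g)]=\frac12\mathbb E_f\int_0^T|f-g|^2(x_t)\,dt\le\frac{cT}2\,\mu(|f-g|^2).
$$
Combining the last three displays gives $TR(w^s,f)\le\Lambda(s)+cT\Lambda'(s)$ for almost every $s$.

Finally, let $w$ be the average of the $w^s$ over $s\in[0,T]$ with density proportional to $e^{s/(cT)}$. Since $R$ is convex in the strategy,
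$$
TR(w,f)\le\frac{\int_0^T\big(\Lambda(s)+cT\Lambda'(s)\big)e^{s/(cT)}\,ds}{cT\,(e^{1/c}-1)}=\frac{\Lambda(T)}{1-e^{-1/c}}. \qquad\square
$$
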